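\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Num}{\mathcal{N}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\injnorm}[1]{\|#1\|_{\mathrm{inj}}}
\newcommand{\gnorm}[1]{\|#1\|_{\G}}

\title{On Cooper pairs in the closest Gaussian state to a random fermionic state}
\author{Claude}
\date{Autonomous unpublished manuscript}

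\begin{document}

\begin{abstract}
The injective norm of a state of $p$ fermions in $d$ modes is its largest overlap with a Slater determinant. We ask whether Gaussian states with fluctuating particle number do better, although part of their weight lies in the wrong sectors. For a Haar-random complex state with $8\le p\le d-8$, we determine the largest overlap with a Gaussian state up to a factor $1+o(1)$ as $d\to\infty$. The answer undergoes four first-order transitions at filling fractions of order $1/\log d$. For $8\le p=o(d/\log d)$, the particle number of the closest Gaussian state is asymptotically that of $p-8$ fermions together with a Poisson number of pairs of mean exactly four. As $p$ grows, this mean drops to three, two, one and zero. Beyond the last transition, at $\min(p,d-p)\approx0.665\,d/\log d$, the closest Gaussian state is exactly a Slater determinant with high probability. The proof reduces the question to upper large deviations of complex spherical spin glasses, which we obtain from the Kac--Rice formula.
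\end{abstract}

\maketitle

\section{Introduction and main results}

\noindent{\bf Setup:} We work in the Fock space $\bigoplus_j\bigwedge^j\C^d$, where the vectors $e_{i_1}\wedge\dots\wedge e_{i_j}$, $i_1<\dots<i_j$, are orthonormal. We write $\Pi_j$ for the projector onto $\bigwedge^j\C^d$ and $\Num=\sum_j j\Pi_j$ for the particle number. Let $T\in\bigwedge^p\C^d$ have independent standard complex Gaussian coordinates, so that $\psi=T/\|T\|$ is a Haar-random state of $p$ fermions. The Slater determinant $|S\rangle$ of a subspace $S\subset\C^d$ is the wedge product of an orthonormal basis of $S$, and
$$\injnorm{T}=\max_{\dim S=p}|\langle T|S\rangle|.$$
Slater determinants belong to the larger set $\G$ of pure Gaussian states, or Bogoliubov vacua. By the Bloch--Messiah theorem \cite{BM}, these are, up to a phase, the vectors
\begin{equation}\label{eq:BM}
\phi=v_1\wedge\dots\wedge v_m\wedge\bigwedge_j\left(\sqrt{1-t_j}+\sqrt{t_j}\,u_j\wedge u_j'\right),
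\end{equation}
where the family $(v_i,u_j,u_j')$ is orthonormal and $t_j\in[0,1]$. The Cooper pairs $u_j\wedge u'_j$ are present independently, with probabilities $t_j$. Define
$$\gnorm{T}=\max_{\phi\in\G}|\langle T,\phi\rangle|\ \ge\ \injnorm{T}.$$
The number $\gnorm{\psi}^2$ is the \emph{Gaussian fidelity} of $\psi$ \cite{CS,DK}. We call any maximizer a \emph{closest Gaussian state}.

\begin{remark}\label{rem:hodge}
The Hodge star exchanges filled and empty orbitals in \eqref{eq:BM} and replaces $t_j$ by $1-t_j$. Hence the particle--hole duality $p\leftrightarrow d-p$, proved in \cite{DR} for the injective norm, also holds for $\gnorm{\cdot}$. Note that Slater determinants have norm one here, so that $\|T\|$ differs by a factor $\sqrt{p!}$ from the Hilbert--Schmidt norm of \cite{DR}.
\end{remark}

\noindent{\bf Motivations and main result:} Dartois and Radpay \cite{DR} bound $\injnorm{T}$ for fixed $p$ and for fixed filling fraction $p/d$, taking Slater determinants as the uncorrelated states. In fermionic linear optics and in Hartree--Fock--Bogoliubov theory, the uncorrelated states are all the elements of $\G$. We ask whether the two choices agree on a typical state: \emph{does the closest Gaussian state to a random state of $p$ fermions itself have $p$ fermions?} Pairing gives more parameters to adjust, but it moves weight out of the only sector that $T$ sees.

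The answer is no in the first regime of \cite{DR} and yes in the second, and the change takes place in four steps on a scale between them. Set
$$n=\binom d2,\qquad c_{p,d}=\frac{p(d-p)\log d}{n},\qquad \pi_\lambda(k)=e^{-\lambda}\frac{\lambda^k}{k!},$$
with $\pi_0(0)=1$. For real $\kappa,c\ge0$ and integer $k\ge0$, let
\begin{equation}\label{eq:F}
\Phi(\kappa,c)=\inf_{z>0}\frac{\kappa+z}{z}\bigl(c+\log(1+z)\bigr),\qquad F_k(c)=\pi_k(k)\,\Phi(k,c),\qquad F(c)=\max_{k\ge0}F_k(c).
\end{equation}
In particular $F_0(c)=c$. By Lemma \ref{lem:cascade} there are four thresholds
$$c^*_3\approx0.09,\qquad c^*_2\approx0.24,\qquad c^*_1\approx0.42,\qquad c^*_0\approx1.33,$$
away from which the maximum in \eqref{eq:F} is attained at a single index $k(c)$:
\begin{center}
\begin{tabular}{c|ccccc}
$c$&$[0,c_3^*)$&$(c_3^*,c_2^*)$&$(c_2^*,c_1^*)$&$(c_1^*,c_0^*)$&$(c_0^*,\infty)$\\\hline
$k(c)$&$4$&$3$&$2$&$1$&$0$
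\end{tabular}
\end{center}
The last threshold is the root larger than $1$ of $(e-1)c=2+\log c$.

\begin{theorem}\label{thm:main}
Let $d\to\infty$, let $p=p(d)$ satisfy $8\le p\le d-8$, and let $T\in\bigwedge^p\C^d$ be a standard complex Gaussian tensor.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In probability,
$$\gnorm{T}^2=(1+o(1))\binom d2F(c_{p,d}),\qquad \gnorm{\psi}^2=(1+o(1))\binom dp^{-1}\binom d2F(c_{p,d}).$$
\item Suppose that $c_{p,d}\to c<c_0^*$. Then $\injnorm{T}^2/\gnorm{T}^2\to c/F(c)<1$ in probability. Suppose also that $p\le d/2$ and that $c$ is not a threshold, and let $k=k(c)$. Then the total variation distance between the law of $\Num$ in a closest Gaussian state and the law of
$$p-2k+2\,\mathrm{Poisson}(k)$$
tends to zero in probability, uniformly over the closest Gaussian states.
\item Suppose that $c_{p,d}\to c\in(c_0^*,\infty]$. With probability tending to one, every closest Gaussian state is a Slater determinant, and so $\gnorm{T}=\injnorm{T}$.
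\end{enumerate}
\end{theorem}

For $8\le p=o(d/\log d)$ we thus have $\gnorm{T}^2\sim F_4(0)\binom d2$, with $F_4(0)\approx0.629$ whatever the value of $p$. The closest Gaussian state then has the correct particle number with probability only $\pi_4(4)\approx0.195$. At fixed filling fraction, part (iii) is an exact equality, so every high-probability estimate of the injective norm, however fine, is also an estimate of the Gaussian fidelity.

The formula can be read as follows. Keep $p-2k$ fermions in a Slater determinant, and add a condensate of pairs with wave function $x\in\bigwedge^2\C^d$. If $x$ is spread over many orbitals, the pairs behave like bosons, as in the quasi-boson approximation of nuclear physics \cite{RS}. Their number is then Poisson, and it equals $k$ with probability at most $\pi_k(k)$. As a function of $x$, the overlap with $T$ is a spherical $k$-spin model in dimension $n$. There are about $e^{cn}$ nearly orthogonal choices for the determinant, and $\Phi(k,c)$ is the squared ground state energy of the best of $e^{cn}$ independent models. For $k\ge3$ one has $\Phi(k,0)=E_0(k)^2$, with $E_0$ the constant of \cite{ABC,DR}. The number four arises as the maximizer of $e^{-k}k^kE_0(k)^2/k!$. Most of the work goes into showing that no other Gaussian state does better. Superpositions of several values of $k$ are the delicate case.

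Cudby and Strelchuk \cite{CS} bound the Gaussian fidelity of a Haar-random state of the whole Fock space by $O(d^42^{-d})$, using a net. Other measures of non-Gaussianity of random states are computed in \cite{SST} and, with a fixed particle number, in \cite{AMC}. For general states, \cite{Tar} bounds the fidelity through the covariance matrix, and \cite{LVH} gives a witness and a numerical search for the closest Gaussian state. To our knowledge, neither the asymptotic Gaussian fidelity at fixed particle number nor the transitions above have appeared before.

On the spin glass side, the ground state of the real pure spherical model follows from the first and second moments of the number of critical points \cite{ABC,Sub}, and its upper large deviations were determined by Huang and Sellke \cite{HS}. For complex tensors, Dartois and McKenna prove upper bounds by the Kac--Rice formula \cite{DM24} and by moments \cite{DM26}. We need a tail bound for complex mixed models and matching lower bounds in degrees at most four, and we prove both. The first is a complex analogue of the one-step bound of Crisanti and Sommers \cite{CrS}. For the second we borrow from \cite{HS} the idea of applying the upper bound on each band around a critical point.

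The assumption $p\ge8$ leaves room for four pairs. We do not treat smaller $p$, real tensors, or the structure of the maximizer exactly at a threshold.\\

\noindent{\bf Organization:} Section 2 studies the function $F$ and states a Gaussian comparison. Section 3 contains the tail estimates for spherical models. Section 4 transfers them to fermions, solves the resulting variational problem and proves Theorem \ref{thm:main}. The few numerical values that we use are listed in Section 5. The appendices deal with the geometry of $\G$ and with the Hessian in the Kac--Rice formula.

\section{Preliminaries}

``With high probability'' means with probability tending to one. The letter $C$ denotes constants that do not depend on $d$ or $p$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm of a matrix. We use Slepian's lemma, Dudley's entropy bound and Gaussian concentration in their standard forms \cite{LT}.

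\subsection{The function $F$ and its thresholds}

Write $\ell=c+\log(1+z)$. The derivative of $(\kappa+z)\ell/z$ in $z$ has the sign of $z(\kappa+z)-\kappa(1+z)\ell$, which is the sign of $\kappa_c(z)-\kappa$ for
$$\kappa_c(z)=\frac{z^2}{(1+z)\ell-z}.$$
The classical inequality $(1+z)\log(1+z)-z\ge z^2/(2+2z/3)$ and a differentiation give
\begin{equation}\label{eq:kappa}
\kappa_c(z)\le2+\frac{2z}3,\qquad \kappa_c'(z)=\frac{\kappa_c(z)\,(z+2-\kappa_c(z))}{z(1+z)}>0.
\end{equation}
If $c,\kappa>0$, or if $c=0$ and $\kappa>2$, the infimum defining $\Phi$ is therefore attained at a unique point $z=z(\kappa,c)>0$, which increases with $\kappa$. At this point
\begin{equation}\label{eq:param}
\ell=\frac{z(\kappa+z)}{\kappa(1+z)},\qquad \Phi=\frac{(\kappa+z)^2}{\kappa(1+z)},\qquad \partial_\kappa\log\Phi=\frac1{\kappa+z},\qquad \partial_c\log\Phi=\frac1\ell.
\end{equation}
In the remaining cases we put $z(\kappa,c)=0$; there $\Phi(0,c)=c$ and $\Phi(\kappa,0)=\kappa$. In all cases $z(\kappa,c)\ge\frac32(\kappa-2)$. The function $\Phi$ is continuous and strictly increasing in each variable. From $c\le\ell\le c+z$ we get
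\begin{equation}\label{eq:sandwich}
c\le\Phi(\kappa,c)\le(\sqrt c+\sqrt\kappa)^2.
\end{equation}

\begin{lemma}\label{lem:cascade}
For $k\ge4$ we have $F_{k+1}<F_k$ on $[0,\infty)$. For $0\le k\le3$ there is $c_k^*>0$ such that $F_{k+1}(c)-F_k(c)$ has the sign of $c_k^*-c$. Moreover $c_3^*<c_2^*<c_1^*<1<c_0^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:param}, $\partial_c\log\Phi$ decreases strictly with $\kappa$. Hence $F_{k+1}/F_k$ is strictly decreasing in $c$. By \eqref{eq:sandwich} its limit at infinity is $\pi_{k+1}(k+1)/\pi_k(k)<1$. The first two assertions thus depend only on the values at $c=0$, and Table \ref{tab} settles them for $k\le4$.

For $k\ge5$ we have $(k+1)(2k+1)\le k(k+2)\log(k+2)$, which means that $z(k,0)\ge k+1$. Testing $\Phi(k+1,0)$ at $z(k,0)$ gives
$$\frac{F_{k+1}(0)}{F_k(0)}\le\frac1e\Bigl(1+\frac1k\Bigr)^k\,\frac{2k+2}{2k+1}<1.$$
For the last step, put $x=1/(k+1)$ and note that $1-k\log(1+1/k)=\sum_{j\ge1}\frac{x^j}{j(j+1)}>-\log(1-x/2)$. Finally, Table \ref{tab} shows that $c_3^*<0.15<c_2^*<0.3<c_1^*<1<c_0^*$.
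\end{proof}

For $k=1$, \eqref{eq:param} reads $\Phi-1-\log\Phi=c$. Setting $\Phi=ec$ gives the equation for $c_0^*$ stated above. By \eqref{eq:sandwich}, $F(c)/(1+c)$ extends to a positive continuous function on $[0,\infty]$, equal to $1$ at infinity.

\subsection{Comparison of Gaussian vectors}

\begin{lemma}\label{lem:slepian}
Let $(Y_i)_{i\in I}$ and $(Y_i')_{i\in I}$ be centered real Gaussian vectors whose covariance matrices differ entrywise by at most $\gamma$. For $u\in\R$ and $t>0$,
$$\P(\max Y_i>u+t)\le2\,\P(\max Y_i'>u)+2|I|e^{-t^2/(4\gamma)}.$$
\end{lemma}

\begin{proof}
Add to all the $Y_i$ the same independent centered Gaussian of variance $\gamma$, which is positive with probability $1/2$. All covariances now exceed those of $Y'$, by at most $2\gamma$. Equalize the variances by adding independent Gaussians of variance at most $2\gamma$ to the $Y_i'$. Then apply Slepian's lemma, and a union bound to the added variables.
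\end{proof}

\section{Spherical case}

In this section $n$ is any integer tending to infinity, and $N=2n$. Let $f_0,f_1,\dots$ be independent circularly symmetric Gaussian homogeneous polynomials on $\C^n$ with $\E\,\overline{f_k(x)}f_k(y)=\langle x,y\rangle^k$. For a polynomial $\xi(t)=\sum_k\xi_kt^k$ with nonnegative coefficients, let $f_\xi=\sum_k\sqrt{\xi_k}f_k$. Maxima are taken over the unit sphere.

\subsection{Mixed models, upper bound}

\begin{theorem}\label{thm:mixed}
Let $\xi\ne0$, and let $z>0$ satisfy $\xi''(1)\le(1+z)\xi'(1)$. For every $y>0$,
$$\limsup_{n\to\infty}\frac1n\log\P\left(\max|f_\xi|^2\ge ny\right)\le\log(1+z)-\frac{zy}{\xi'(1)+z\xi(1)}.$$
\end{theorem}

\begin{proof}
We write $\xi,\xi',\xi''$ for the values at $1$. If $\xi'=0$, then $f_\xi$ is a single Gaussian variable and the claim is clear. Otherwise we may assume, by continuity in $z$, that $\xi''<(1+z)\xi'$. A union bound over a fine grid of phases reduces the claim to the same bound for $\P(\max H\ge\sqrt y)$, where $H=\Re f_\xi/\sqrt n$.

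Let $\theta>0$, and bound $e^{N\theta\max H}$ by the sum of $e^{N\theta H(x)}$ over the local maxima $x$. We use the Kac--Rice formula \eqref{eq:KR} and the notation of Appendix \ref{AppB}. At a local maximum, minus the Hessian is positive semidefinite, with diagonal blocks $R_2$ and $R-W$. By Fischer's inequality its determinant is at most $|R_2|\det(R-W)$. Thus
$$\E e^{N\theta\max H}\le(e/\xi')^ne^{o(n)}\,\E\left[e^{N\theta H(x)}|R_2|\det(R-W)\mathbf 1_{W\le R}\right].$$
The matrix $W$ is independent of $(H(x),R,R_2)$. Apply Lemma \ref{lem:det} with $\sigma^2=\xi''$ and $v=((1+z)\xi')^{-1/2}$, so that $\sigma v<1$. By H\"older's inequality, the factors $|R_2|$ and $e^{o(N)(1+R^2)}$ contribute $e^{o(n)}$. Computing $\E e^{N(\theta H(x)+vR)}$ from \eqref{eq:cov}, we find
\begin{align*}
\limsup\frac1n\log\E e^{N\theta\max H}
&\le1-\log\xi'-(2+2\log v+\xi''v^2)+\theta^2\xi+2\theta v\xi'+v^2(\xi'+\xi'')\\
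&=\log(1+z)-\frac z{1+z}+\theta^2\xi+2\theta\sqrt{\frac{\xi'}{1+z}}\\
&\le\log(1+z)+\theta^2\Bigl(\xi+\frac{\xi'}z\Bigr).
\end{align*}
Markov's inequality with $\theta=\sqrt y/(\xi+\xi'/z)$ gives the result.
\end{proof}

\subsection{Pure models, lower bound}

\begin{theorem}\label{thm:pure}
For $k\in\{1,2,3,4\}$ and $c>0$,
$$\P\left(\max|f_k|^2\ge n\Phi(k,c)\right)\ge e^{-cn-o(n)}.$$
\end{theorem}

\begin{proof}
For $k=1$, $\max|f_1|^2$ is a sum of $n$ standard exponential variables, and this is Cram\'er's theorem. Let $k\ge2$. Put $z=z(k,c)$, $u=\sqrt{\Phi(k,c)}$ and $H=\Re f_k/\sqrt n$. Call a critical point $x$ of $H$ \emph{good} if $H(x)\in[u,u+1/n]$ and $|f_k|$ is maximal only at the multiples of $x$. There are at most $k$ good points, so it suffices to show that their expected number is at least $e^{-cn-o(n)}$.

Condition on $\nabla H(x)=0$ and $H(x)=u'\in[u,u+1/n]$. By \eqref{eq:expand}, for a unit vector $y\perp x$ and $q\in[0,1]$,
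$$f_k\bigl(\sqrt q\,x+\sqrt{1-q}\,y\bigr)=q^{k/2}u'\sqrt n+G_q(y),\qquad G_q=\sum_{j=2}^k\sqrt{\tbinom kjq^{k-j}(1-q)^j}\;g_j,$$
where the $g_j$ are independent pure models on $x^\perp$, unaffected by the conditioning. Every unit vector has this form up to a phase. The coefficients of $G_q/(1-q^{k/2})$ extend continuously to $q\in[0,1]$, and $\max|g_j|=O(\sqrt n)$ with high probability by Theorem \ref{thm:mixed}. Since $u^2>\Phi(k,0)$, Lemma \ref{lem:band}, used on a finite grid of values of $q$, shows that with high probability
$$\max|G_q|<(1-q^{k/2})u\sqrt n\qquad\text{for all }q\in[0,1).$$
On this event $x$ is good.

Let $\sigma^2=k(k-1)$ and $v=(k(1+z))^{-1/2}$. Then $\sigma v<1$ because $z>k-2$, and $ku=1/v+\sigma^2v$ by \eqref{eq:param}. The Hessian is block diagonal, with blocks $-k^2u'$ and $W-ku'$. By Lemma \ref{lem:det}, its determinant has modulus at least $\exp(n(\sigma^2v^2-2\log v)-o(n))$ with high probability. The density of $H(x)$ at $u'$ is $e^{-nu^2+o(n)}$. By \eqref{eq:KR}, the expected number of good points has exponential rate at least
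\[1-\log k-u^2+\sigma^2v^2-2\log v=\log(1+z)-\frac{z(k+z)}{k(1+z)}=-c.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:band}
Let $k\in\{2,3,4\}$, $q\in[0,1)$ and $\xi_q(t)=\sum_{j=2}^k\binom kjq^{k-j}(1-q)^jt^j$. For every $u>\sqrt{\Phi(k,0)}$, with high probability $\max|f_{\xi_q}|\le(1-q^{k/2})u\sqrt n$.
\end{lemma}

\begin{proof}
For $k=2$ we have $\xi_q=(1-q)^2t^2$, and we let $z\to0$ in Theorem \ref{thm:mixed}. For $k\in\{3,4\}$, put $z=z(k,0)\ge\frac32(k-2)$ and $s=1+z(1-q)$. For these two values of $k$,
$$\frac{\xi_q''(1)}{\xi_q'(1)}=\frac{k-1}{1+q+\dots+q^{k-2}}\le1+(k-2)(1-q)\le s.$$
Theorem \ref{thm:mixed} therefore applies with parameter $z(1-q)$. It gives $\max|f_{\xi_q}|^2\le n(P\log s+o(1))$ with high probability, where
$$P=1-q^k-kq^{k-1}(1-q)+\frac kz(1-q^{k-1}),\qquad \frac{dP}{dq}=-\frac{k(k-1)}z\,q^{k-2}s.$$
Let $E=\sqrt{\Phi(k,0)}$ and $\mu=z/\sqrt{k(1+z)}$. As $2\mu\sqrt{P\log s}\le\mu^2P+\log s$, it is enough to prove that
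$$D(q):=2\mu E(1-q^{k/2})-\mu^2P-\log s\ge0.$$
Clearly $D(1)=0$. By \eqref{eq:param}, $\mu E=\mu^2(k+z)/z=\log(1+z)$, so $D(0)=0$. The derivative factors as
$$D'(q)=\frac zs\bigl(1-(k-1)Z\bigr)\bigl(1-(1+z)Z\bigr),\qquad Z=q^{k/2-1}\Bigl(1-\frac{z}{1+z}\,q\Bigr).$$
For $k=3$ we have $Z\le\sqrt q(1-3q/5)<1/2$, and for $k=4$ we have $Z\le q(1-3q/4)\le1/3$. So the first bracket is nonnegative. The function $Z$ is concave, with $Z(0)=0$ and $Z(1)=1/(1+z)$, so the second bracket is first positive and then nonpositive. Hence $D$ increases and then decreases, and $D\ge0$.
\end{proof}

\section{Fermionic case}

We return to $n=\binom d2$. By Remark \ref{rem:hodge}, and by passing to subsequences, we may assume that $8\le p\le d/2$ and $c_{p,d}\to c\in[0,\infty]$. Put
$$X(\phi)=\langle T,\phi\rangle,\qquad \Delta=n+p(d-p)\log d=n(1+c_{p,d}).$$
Then $\E\,\overline{X(\phi)}X(\phi')=\langle\Pi_p\phi,\Pi_p\phi'\rangle$. Expressions in $c$ are understood as limits when $c=\infty$.

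For $\phi$ as in \eqref{eq:BM}, let $S$ be the span of the $v_i$ and of the pairs with $t_j>1/2$, and let
$$r=\dim S,\qquad s=\sum_j\min(t_j,1-t_j).$$
For $M\ge1$, let $\G_M$ be the set of Gaussian states having a representation with $s+|r-p|\le M$. We ignore states whose parity differs from that of $p$, since $X$ vanishes on them.

We identify $b\in\bigwedge^2\C^d$ with a skew-symmetric matrix, so that $\langle b,b'\rangle=\frac12\Tr b^*b'$. We write $\omega(b)=e^b/\|e^b\|$, with the exponential taken in the exterior algebra. By the normal form of skew-symmetric matrices, $\omega(b)\in\G$.

\subsection{Upper bound}

\begin{definition}
A \emph{profile} is a pair $(\lambda,w)$, where $\lambda\ge0$ and $w$ is a log-concave probability distribution supported on a finite interval of $\mathbb Z$. Its \emph{number law} is the law of $p-2J+2K$, for independent $J\sim w$ and $K\sim\mathrm{Poisson}(\lambda)$. We associate with it
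$$\xi(t)=\sum_{k\ge0}w_k\pi_\lambda(k)t^k,\qquad A=\xi(1)=\P(J=K),\qquad \kappa=\xi'(1)/A,$$
$$\Psi_c(\lambda,w)=A\inf_{z>0,\ z\ge\kappa-1}\frac{\kappa+z}z\bigl(c+\log(1+z)\bigr),$$
with $\Psi_c=0$ if $A=0$. We set $\widehat\Psi_c=\Psi_c/(1+c)$ for $c<\infty$, and $\widehat\Psi_\infty=A$.
\end{definition}

Every profile with $A>0$ satisfies
\begin{equation}\label{eq:ulc}
\xi''(1)\le\kappa\,\xi'(1).
\end{equation}
Indeed, suppose that $\kappa>0$, and consider the probability distributions $\nu_k=\xi_k/A$ and $\nu_k^*=(k+1)\nu_{k+1}/\kappa$. Their means are $\kappa$ and $\xi''(1)/\xi'(1)$. The ratio $\nu_k^*/\nu_k=\lambda w_{k+1}/(\kappa w_k)$ is nonincreasing, so $\nu$ stochastically dominates $\nu^*$.

\begin{proposition}\label{prop:upper}
Let $\epsilon>0$. With high probability, for every $\phi\in\G$ with $|X(\phi)|^2>\epsilon\Delta$ there is a profile $(\lambda,w)$ such that
$$|X(\phi)|^2\le\bigl(\widehat\Psi_c(\lambda,w)+\epsilon\bigr)\Delta,$$
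and such that the law of $\Num$ in $\phi$ is within $\epsilon$ of the number law of $(\lambda,w)$ in total variation. In particular $\bigl|\|\Pi_p\phi\|^2-A\bigr|\le\epsilon$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:chain}, we can choose $M$ so that, with high probability, $|X|^2\le\epsilon\Delta$ outside $\G_M$. Let $\epsilon'>0$ be small. By the same lemma there is $\delta\le\epsilon'$ such that, with high probability, $X$ varies by at most $\epsilon'\sqrt\Delta$ between points of $\G_M$ at distance at most $\delta$. It is then enough to treat the points of a $\delta$-net of $\G_M$. By \eqref{eq:entropy} we can take it of size at most $e^{C_1\Delta}$, with $C_1=C_1(M,\delta)$.

Choose $\gamma\le\epsilon'$ with $\epsilon'^2/(4\gamma)\ge C_1+2$, and partition $\G_M$ as in Lemma \ref{lem:cells}. Consider a cell with profile $(\lambda,w)$. There is $\epsilon''>0$, which can be taken the same for the finitely many profiles, such that for large $d$
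$$\P\left(\max|f_\xi|>\bigl(\widehat\Psi_c^{1/2}+\epsilon'\bigr)\sqrt\Delta\right)\le\exp\bigl(-p(d-p)\log d-\epsilon''\Delta\bigr).$$
For $c<\infty$ this is Theorem \ref{thm:mixed}, which applies to every positive $z\ge\kappa-1$ by \eqref{eq:ulc}. For $c=\infty$ it follows from Gaussian concentration, because $f_\xi(x)$ has variance $A\le1$ and $\E\max|f_\xi|=O(\sqrt n)=o(\sqrt\Delta)$.

On the net points of the cell, compare $\Re(e^{i\theta}X(\phi))$ with $\Re f_\xi(x_\phi)$ by Lemma \ref{lem:slepian}, taking $t=\epsilon'\sqrt\Delta$. The error term is at most $2e^{-2\Delta}$. Now take a union bound over the cells and over a fixed fine grid of phases $\theta$. With high probability, all net points satisfy
$$|X(\phi)|\le(1+\epsilon')\bigl(\widehat\Psi_c^{1/2}+2\epsilon'\bigr)\sqrt\Delta.$$
Since $\widehat\Psi_c$ is bounded (Proposition \ref{prop:var}), the claim follows for $\epsilon'$ small enough.
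\end{proof}

\begin{lemma}\label{lem:cells}
Fix $M\ge1$ and $\gamma>0$. There is a finite set of profiles, independent of $d$ and $p$, and a partition of $\G_M$ into at most $\exp(p(d-p)\log d+o(\Delta))$ cells with the following property. Each cell carries one of these profiles and a map $\phi\mapsto x_\phi$ to the unit sphere of $\C^n$ such that, for all $\phi,\phi'$ in the cell,
$$\bigl|\langle\Pi_p\phi,\Pi_p\phi'\rangle-\xi(\langle x_\phi,x_{\phi'}\rangle)\bigr|\le\gamma,$$
and the law of $\Num$ in $\phi$ is within $\gamma$ of the number law of the profile.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small. Here $C$ may depend on $M$ and $\eta$. Collecting the factors of \eqref{eq:BM} with $t_j\le\eta$, write
$$\phi=\chi\wedge\omega(b),\qquad\|b\|^2\le2M,\qquad\|b\|_{\rm op}^2\le2\eta.$$
The state $\chi\in\G_M$ lives on the span $V$ of the remaining orbitals, and $b\in\bigwedge^2V^\perp$. Since $r\le\dim V\le r+2M/\eta$, we have $|\dim V-p|\le C$, and the expected number of holes of $\chi$ in $V$ is at most $C$.

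First we discretize $V$. By \eqref{eq:szarek}, $V$ is within $\eta$ of a subspace $V'$ of the same dimension, taken from a fixed family of size at most $\exp(p(d-p)\log d+o(\Delta))$. Rotating through the principal angles gives a unitary $U$ with $UV=V'$ and $\|U-1\|_2\le\sqrt2\eta$. By Lemma \ref{lem:gamma}, $U\phi=U\chi\wedge\omega(Ub)$ is within $4\eta$ of $\phi$, up to a phase.

Next we discretize $U\chi$. The matrix $\Gamma_{U\chi}-\Gamma_{|V'\rangle}$ of Appendix \ref{AppA} has Hilbert--Schmidt norm at most $C$ and is supported on a block of size $2\dim V'$. By Lemma \ref{lem:gamma}, the possible states $U\chi$, with all their phases, have an $\eta$-net of size $e^{Cp^2}=e^{o(\Delta)}$. So $\phi$ is within $5\eta$ of $\chi'\wedge\omega(Ub)$ for a point $\chi'$ of this net.

Finally, round $\|b\|^2$ to a multiple $\lambda$ of $\eta$. The cell of $\phi$ is labelled by $(V',\chi',\lambda)$. Let $x_\phi=Ub/\|b\|\in\bigwedge^2\C^d\simeq\C^n$, chosen arbitrarily if $b=0$, and let $w_j=\|\Pi_{p-2j}\chi'\|^2$. Up to a shift and a reflection, $w$ is the law of a sum of independent Bernoulli variables, so it is log-concave. For $b_1,b_2\in\bigwedge^2(V')^\perp$,
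$$\bigl\langle\Pi_p(\chi'\wedge\omega(b_1)),\Pi_p(\chi'\wedge\omega(b_2))\bigr\rangle=\sum_{k\ge0}w_k\langle\Pi_{2k}\omega(b_1),\Pi_{2k}\omega(b_2)\rangle.$$
Lemma \ref{lem:boson} now gives both approximations, with errors $O_M(\eta)$. Moreover $\sum_j|j|w_j\le M$. The finitely supported log-concave laws with this property form a totally bounded subset of $\ell^1(\mathbb Z)$, so we may replace $w$ by a point of a fixed finite $\eta$-net of that set.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Let $\epsilon>0$. With high probability $\injnorm{T}^2\ge(\frac c{1+c}-\epsilon)\Delta$. If $c<\infty$ and $1\le k\le4$, then with high probability $\gnorm{T}^2\ge(F_k(c)-\epsilon)n$.
\end{proposition}

\begin{proof}
Let $0\le k\le4$ and $r=p-2k$, and fix a large number $L$. By \eqref{eq:szarek} there are $m\ge1$ subspaces $S_1,\dots,S_m$ of dimension $r$ whose projectors satisfy $\|P_{S_i}-P_{S_j}\|_2^2\ge L$ for $i\ne j$, with $\log m\ge p(d-p)\log p-o(\Delta)$. Distinguishing the cases $p\le d/\log^2d$ and $p>d/\log^2d$ shows that $p(d-p)\log(d/p)=o(\Delta)$. After discarding some subspaces, we may thus assume that
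$$\log m=p(d-p)\log d+o(\Delta).$$

For $k=0$, the variables $X(|S_i\rangle)$ have correlations at most $e^{-L/4}$ by Lemma \ref{lem:far}. Comparing their real parts with independent ones by Lemma \ref{lem:slepian}, and using Gaussian concentration, we get the first claim for $L$ large.

Now let $k\ge1$ and $c<\infty$. Then $p=o(d)$, so $n'=\binom{d-r}2\sim n$. Identify each $S_i^\perp$ with $\C^{d-r}$. Let $\Sigma$ be the set of unit vectors $x\in\bigwedge^2\C^{d-r}\simeq\C^{n'}$ with $\|x\|_{\rm op}^2\le\eta$. A uniform unit vector has operator norm $O(d^{-1/2})$ with high probability, so $\Sigma$ has measure at least $1/2$ for large $d$. Let $\Sigma'\subset\Sigma$ be an $\epsilon$-net of size at most $(3/\epsilon)^{2n}$, and consider the Gaussian states
$$\phi_{i,x}=|S_i\rangle\wedge\omega(\sqrt k\,x),\qquad1\le i\le m,\quad x\in\Sigma'.$$
Let $Y_{i,x}=\sqrt{\pi_k(k)}\Re f_k^{(i)}(x)$, where the $f_k^{(i)}$ are independent pure models on $\C^{n'}$. By Lemmas \ref{lem:boson} and \ref{lem:far}, the covariances of $\Re X(\phi_{i,x})$ and $Y_{i,x}$ differ by at most $\gamma=C\eta+e^{k-L/4}$.

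By unitary invariance, conditionally on the value of its maximum, $\Re f_k$ has a maximizer in $\Sigma$ with probability at least $1/2$. By Cauchy's estimate, $f_k$ is Lipschitz on the unit ball with constant $2^k\max|f_k|$. Theorem \ref{thm:pure}, applied at $c+\epsilon^2$ to each of the $m=e^{cn+o(n)}$ copies, therefore gives
$$\P\left(\max Y_{i,x}>\bigl(\sqrt{F_k(c)}-C\epsilon\bigr)\sqrt n\right)\ge e^{-\epsilon^2n-o(n)}.$$
Apply Lemma \ref{lem:slepian} with $t=\epsilon\sqrt n$, choosing $\eta$ and $L$ so that its error term is at most $e^{-n}$. The same lower bound follows for $\gnorm{T}$, with a larger $C$. Since $\gnorm{T}$ is a $1$-Lipschitz function of $T$, Gaussian concentration forces $\gnorm{T}\ge(\sqrt{F_k(c)}-C\epsilon)\sqrt n$ with high probability, again with a larger $C$. As $\epsilon$ is arbitrary, this proves the claim.
\end{proof}

\subsection{The optimal profile}

\begin{proposition}\label{prop:var}
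Let $c\in[0,\infty)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every profile satisfies $\Psi_c\le F(c)$.
\item Suppose that $c$ is not a threshold, and let $k=k(c)$. Along any sequence of profiles with $\Psi_c\to F(c)$, we have $\lambda\to k$ and $w_k\to1$.
\item If $A=e^{-\rho}$ with $\rho\le1/2$, then $\sqrt{\Psi_c}\le e^{-\rho/2}(\sqrt c+\rho/2+C\rho^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $A>0$. If $\lambda=0$, then $\kappa=0$ and $\Psi_c=Ac$. For $\lambda>0$, the distribution $\nu_j=\xi_j/A$ has mean $\kappa$, and
$$\frac1A\ge\frac1A\sum_{j\ge0}w_j=e^\lambda\sum_{j\ge0}\nu_j\frac{j!}{\lambda^j}.$$
Let $\mathcal L$ be the piecewise linear interpolation of $j\mapsto\log j!$, which is convex. The bound $j!\lambda^{-j}\ge1+j(1/\lambda-1)$ and Jensen's inequality give, respectively,
\begin{align}
1/A&\ge e^\lambda(1-\kappa+\kappa/\lambda),\label{eq:A1}\\
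A&\le e^{\kappa\log\lambda-\lambda-\mathcal L(\kappa)}\le A_*(\kappa):=e^{\kappa\log\kappa-\kappa-\mathcal L(\kappa)}.\label{eq:A2}
\end{align}
Note that $A_*(j)=\pi_j(j)$ at the integers.

\smallskip\noindent\textbf{The case $\kappa<1$.} The constraint on $z$ is void, so $\Psi_c=A\Phi(\kappa,c)$. Let $z_1=z(1,c)$ and $\lambda_1=z_1/(1+z_1)$. For $0<\lambda<\lambda_1$ we test $z=\lambda/(1-\lambda)$, for which $(\kappa+z)/z=1-\kappa+\kappa/\lambda$. For $\lambda\ge\lambda_1$ we let $z\to z_1$ and use
$$\frac{\kappa+z_1}{1-\kappa+\kappa/\lambda}\le\max\bigl(z_1,\lambda(1+z_1)\bigr)=\lambda(1+z_1).$$
Together with \eqref{eq:A1}, this gives
$$\Psi_c\le B(\lambda):=\begin{cases}e^{-\lambda}\bigl(c-\log(1-\lambda)\bigr),&\lambda\le\lambda_1,\\ \lambda e^{-\lambda}\Phi(1,c),&\lambda\ge\lambda_1.\end{cases}$$
The function $B$ is continuous and tends to zero at infinity. On $(0,\lambda_1)$, $e^\lambda B'(\lambda)=(1-\lambda)^{-1}+\log(1-\lambda)-c$ is strictly increasing. So $B$ can have a local maximum only at $0$ or $1$, where it equals $F_0(c)$ and $F_1(c)$.

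\smallskip\noindent\textbf{The case $\kappa\ge1$ and $z(\kappa,c)\ge\kappa-1$.} Again $\Psi_c=A\Phi(\kappa,c)$. By \eqref{eq:A2} and Lemma \ref{lem:integer}, this is at most $\max(F_{\lfloor\kappa\rfloor}(c),F_{\lceil\kappa\rceil}(c))$.

\smallskip\noindent\textbf{The case $z(\kappa,c)<\kappa-1$.} Here $1<\kappa<4$, since $z(\kappa,c)\ge\frac32(\kappa-2)$. The point $z=\kappa-1$ lies beyond the minimizer, so $\kappa(1+z)\ell<z(\kappa+z)$ there. Testing this point gives
$$\Psi_c\le A_*(\kappa)(2-1/\kappa)^2.$$
On $(1,2)$ the logarithm of the right side has derivative
$$\log\frac\kappa2+\frac2{\kappa(2\kappa-1)}\ge1-\frac2\kappa+\frac2{\kappa(2\kappa-1)}=\frac{2\kappa^2-5\kappa+4}{\kappa(2\kappa-1)}>0.$$
On $(2,3)$ and $(3,4)$ it has second derivative $1/\kappa+2/\kappa^2-8/(2\kappa-1)^2>0$. Evaluating at $\kappa=2,3,4$, we get
$$\Psi_c\le\max\Bigl(\tfrac92e^{-2},\tfrac{25}2e^{-3},\tfrac{98}3e^{-4}\Bigr)<0.623<F_4(0)\le F(c).$$
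This completes the proof of (a).

\smallskip
For (b), we may assume that the whole sequence falls in one of the three cases, and the third is excluded. In the second case, Lemmas \ref{lem:cascade} and \ref{lem:integer} force $k\ge1$, $\kappa\to k$ and $A\to\pi_k(k)$. Then \eqref{eq:A2} forces $\lambda\to k$. In the first case $B(\lambda)\to F(c)$, so $k\in\{0,1\}$ and $\lambda\to k$. If $k=1$, then $\limsup A\le1/e$, and $A\Phi(\kappa,c)\to\Phi(1,c)/e$ gives $\kappa\to1$ and $A\to1/e$. If $k=0$, then $A$ is bounded below and $A\kappa=\xi'(1)\le\lambda$, so $\kappa\to0$ and $A\to1$.

In all cases $\lambda\to k$, $\kappa\to k$ and $A=\sum_jw_j\pi_\lambda(j)\to\pi_k(k)$. The function $j\mapsto\pi_k(j)$ is maximal only at $k$ and, if $k\ge1$, at $k-1$. So $w$ concentrates on these points, and $\kappa\to k$ gives $w_k\to1$.

For (c), we have $\pi_\lambda(j)\le1/e<A$ for all $j\ge1$. Hence $A\le e^{-\lambda}$, that is, $\lambda\le\rho$. By \eqref{eq:A1},
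$$\kappa\le\frac{\lambda(e^{\rho-\lambda}-1)}{1-\lambda}\le\min\Bigl(1,\frac{\rho^2}4+C\rho^3\Bigr),$$
and we conclude by \eqref{eq:sandwich}.
\end{proof}

The next lemma is the reason why the mean number of pairs is an integer.

\begin{lemma}\label{lem:integer}
For every integer $j\ge1$, the function $h(\kappa)=\log(A_*(\kappa)\Phi(\kappa,c))$ has no local maximum in $(j,j+1)$.
\end{lemma}

\begin{proof}
If $c=0$ and $j=1$, then $h'=\log(\kappa/2)+1/\kappa>0$. Otherwise $z=z(\kappa,c)>0$, and \eqref{eq:kappa} and \eqref{eq:param} give
$$h'=\log\frac\kappa{j+1}+\frac1{\kappa+z},\qquad h''=\frac{(\kappa+z)^2-Q}{\kappa(\kappa+z)^2},\qquad Q=\kappa+\frac{z(1+z)}{z+2-\kappa}.$$
We check that $Q<(\kappa+z)^2$ at every zero of $h'$.
\begin{itemize}
\item For $j=1$, we have $Q=\kappa+z+(\kappa-1)z/(z+2-\kappa)\le2\kappa-1+z$.
\item For $j=2$, the equation $h'=0$ gives $1/(\kappa+z)\le(3-\kappa)/\kappa$. Hence $z\ge\kappa(\kappa-2)/(3-\kappa)\ge2(\kappa-2)$, so $z+2-\kappa\ge z/2$ and $Q\le\kappa+2+2z$.
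\item For $j\ge3$, \eqref{eq:kappa} gives $z+2-\kappa\ge z/3$, so $Q\le\kappa+3+3z$.
\end{itemize}
In each case $Q<\kappa^2+2\kappa z$.
\end{proof}

\subsection{The fidelity and the paired phases}

\begin{proof}[Proof of Theorem \ref{thm:main} \textup{(i)} and \textup{(ii)}]
Propositions \ref{prop:upper}, \ref{prop:lower} and \ref{prop:var}(a), together with $\widehat\Psi_\infty\le1$, give
\begin{equation}\label{eq:limit}
\gnorm{T}^2/\Delta\longrightarrow F(c)/(1+c)\qquad\text{in probability}.
\end{equation}
The limit is positive and continuous on $[0,\infty]$, and $\|T\|^2\sim\binom dp$ by the law of large numbers. This proves (i).

Let $c<c_0^*$. A Slater determinant of $p$ fermions has $\|\Pi_p\phi\|=1$. So Propositions \ref{prop:upper} and \ref{prop:var}(c) bound $\injnorm{T}^2/\Delta$ by $c/(1+c)+O(\epsilon)$, which matches Proposition \ref{prop:lower}. This gives the limit of the ratio. By \eqref{eq:limit}, with high probability the profile that Proposition \ref{prop:upper} attaches to any closest Gaussian state has $\Psi_c\ge F(c)-O(\epsilon)$. If $c$ is not a threshold, Proposition \ref{prop:var}(b) shows that its number law approaches that of $p-2k+2\,\mathrm{Poisson}(k)$ as $\epsilon\to0$.
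\end{proof}

\subsection{The unpaired phase}

The estimates above show only that a maximizer is close to a Slater determinant. To get exact equality, we amplify any remaining pairing until it becomes visible at leading order.

\begin{proof}[Proof of Theorem \ref{thm:main} \textup{(iii)}]
Let $\phi$ be a closest Gaussian state. The following estimates hold with high probability, uniformly in the choice of $\phi$. By \eqref{eq:limit}, Proposition \ref{prop:upper} and Proposition \ref{prop:var}(b), or the definition of $\widehat\Psi_\infty$ if $c=\infty$, we have $\|\Pi_p\phi\|^2=1-o(1)$. Computing the expected parity of the number of pairs in \eqref{eq:BM} gives
$$2\|\Pi_p\phi\|^2-1\le\prod_j|1-2t_j|\le e^{-2s}.$$
So $s=o(1)$. Since $\Num=r$ with probability at least $1-s$, we also have $r=p$. Therefore $\phi$ is proportional to
$$\phi_{\alpha,\beta}=e^{\alpha a}e^{\beta b}|S\rangle$$
at some $(\alpha,\beta)=(\alpha_0,\beta_0)$ with $\alpha_0,\beta_0\ge0$ and $\alpha_0^2+\beta_0^2\le2s$. Here $a$ is a linear combination of the operators removing the pairs with $t_j>1/2$, and $b$ is a linear combination of the operators adding the other pairs.

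If $\alpha_0\beta_0=0$, then $\Pi_p\phi$ is a multiple of $|S\rangle$, and maximality forces $\phi=|S\rangle$ up to a phase. Suppose instead that $\tau_0=\alpha_0\beta_0>0$. We take the coefficient vectors of $a$ and $b$ to have norm one. For all $\alpha,\beta\in\C$, the vector $\phi_{\alpha,\beta}$ is a multiple of a Gaussian state, and
$$1+|\alpha\beta|\le\|\phi_{\alpha,\beta}\|\le e^{(|\alpha|^2+|\beta|^2)/2},\qquad \Pi_p\phi_{\alpha,\beta}=\sum_j\frac{(\alpha\beta)^j}{j!^2}a^jb^j|S\rangle.$$
The terms of this sum are orthogonal, and the $j$-th has norm at most $|\alpha\beta|^j/j!$.

It follows that $X(\phi_{\alpha,\beta})/\gnorm{T}=g(\alpha\beta)$ for a polynomial $g(\tau)=\sum_jg_j\tau^j$ with $|g(\tau)|\le e^{|\tau|}$. In particular $|g_0|\le1$, and $|g_j|\le e$ by Cauchy's estimate. Maximality of $\phi$ gives $|g(\tau_0)|\ge1+\tau_0$, whence
$$|g_0|\ge1-C\tau_0,\qquad|g_1|\ge1-C\tau_0.$$
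Fix a small $\delta>0$. Take $|\alpha|=|\beta|=\sqrt\delta$, with phases such that $g_0$ and $g_1\alpha\beta$ have the same argument. Since $\tau_0=o(1)$, the state $\phi'=\phi_{\alpha,\beta}/\|\phi_{\alpha,\beta}\|$ satisfies
$$|X(\phi')|\ge(1-C\delta^2-o(1))\gnorm{T},\qquad\|\Pi_p\phi'\|^2=1-2\delta+O(\delta^2).$$
Now apply Proposition \ref{prop:upper} to $\phi'$ with $\epsilon=\delta^2$. Its profile has $A=e^{-\rho}$ with $\rho=2\delta+O(\delta^2)$. Using Proposition \ref{prop:var}(c), or $\widehat\Psi_\infty=A$, and \eqref{eq:limit} with $F(c)=c$, we obtain
$$|X(\phi')|\le\bigl(1-(1-c^{-1/2})\delta+C\delta^2+o(1)\bigr)\gnorm{T}.$$
As $c>c_0^*>1$, the two bounds contradict each other for $\delta$ small enough.
\end{proof}

\section{Numerical values}

The proofs use finitely many comparisons between explicit numbers, which can be read from Table \ref{tab}. Besides $F_0(c)=c$, $F_1(0)=1/e$ and $F_2(0)=4/e^2$, the entries come from \eqref{eq:param} in the form
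$$c=\frac{z(k+z)}{k(1+z)}-\log(1+z),\qquad F_k=\pi_k(k)\frac{(k+z)^2}{k(1+z)}.$$
Both expressions increase with $z$ for $z>\max(k-2,0)$, so each entry can be checked by bracketing one root. For instance, $z(3,0)\approx1.817$, $z(4,0)\approx4.116$ and $z(5,0)\approx6.761$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$c$&$F_0$&$F_1$&$F_2$&$F_3$&$F_4$&$F_5$\\
\midrule
$0$&$0$&$0.368$&$0.541$&$0.615$&$\mathbf{0.629}$&$0.625$\\
$0.15$&$0.150$&$0.608$&$0.673$&$\mathbf{0.688}$&$0.682$&\\
$0.3$&$0.300$&$0.731$&$\mathbf{0.756}$&$0.748$&$0.730$&\\
$1$&$1.000$&$\mathbf{1.157}$&$1.057$&$0.985$&$0.928$&\\
\bottomrule
\end{tabular}
\medskip
\caption{Values of $F_k(c)$ to within $10^{-3}$, with the maximum of each row in bold.}\label{tab}
\end{table}

\appendix

\section{Geometry of Gaussian states}\label{AppA}

We use Szarek's covering estimate \cite{Sza}, see also \cite[Section 5.1]{AS}. Give the complex Grassmannian $\mathrm{Gr}(r,d)$ the metric $\|P_S-P_{S'}\|_2$, of diameter $D=\sqrt{2\min(r,d-r)}$. For $0<\delta\le D$, its covering numbers satisfy
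\begin{equation}\label{eq:szarek}
\bigl(D/(C\delta)\bigr)^{2r(d-r)}\le N(\mathrm{Gr}(r,d),\delta)\le(CD/\delta)^{2r(d-r)},
\end{equation}
where $C$ is universal.

Let $\mathbf a_1,\dots,\mathbf a_d$ be the annihilation operators, and let $\mathbf a(\zeta)=\sum_i(\zeta_i\mathbf a_i+\zeta_{d+i}\mathbf a_i^*)$ for $\zeta\in\C^{2d}$. The generalized density matrix of $\phi$ is defined by $\langle\zeta,\Gamma_\phi\zeta\rangle=\|\mathbf a(\zeta)\phi\|^2$. For $\phi\in\G$ it is a projector of rank $d$. If $\zeta^1,\dots,\zeta^d$ is an orthonormal basis of its kernel, the operators $\mathbf a(\zeta^i)$ satisfy the canonical anticommutation relations, and $\phi$ is their vacuum \cite{RS}.

\begin{lemma}\label{lem:gamma}
For $\phi,\phi'\in\G$, we have $\min_\theta\|\phi-e^{i\theta}\phi'\|\le\|\Gamma_\phi-\Gamma_{\phi'}\|_2$. For $U\in U(d)$, we have $\|\Gamma_{U\phi}-\Gamma_\phi\|_2\le2\sqrt2\|U-1\|_2$. For a subspace $V$, $\frac12\|\Gamma_\phi-\Gamma_{|V\rangle}\|_2^2$ is the expected number, in the state $\phi$, of holes in $V$ plus particles in $V^\perp$.
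\end{lemma}

\begin{proof}
The operator $\sum_i\mathbf a(\zeta^i)^*\mathbf a(\zeta^i)$ has nonnegative integer eigenvalues and kernel $\C\phi$. Hence
$$1-|\langle\phi,\phi'\rangle|^2\le\sum_i\|\mathbf a(\zeta^i)\phi'\|^2=\Tr(1-\Gamma_\phi)\Gamma_{\phi'}=\tfrac12\|\Gamma_\phi-\Gamma_{\phi'}\|_2^2.$$
This gives the first claim. The two equalities, applied to the vacuum $|V\rangle$, give the third. The second holds because $U$ acts on $\Gamma_\phi$ by conjugation with a block diagonal matrix with blocks $U$ and $\bar U$.
\end{proof}

\begin{lemma}\label{lem:chain}
For $1\le M\le4d$ and $0<\delta\le1$,
\begin{equation}\label{eq:entropy}
\log N(\G_M,\delta)\le C\Delta\log(2M/\delta).
\end{equation}
For fixed $M$ and $\delta$, with high probability,
$$\sup_{\substack{\phi,\phi'\in\G_M\\\|\phi-\phi'\|\le\delta}}|X(\phi)-X(\phi')|\le C\delta\sqrt{\Delta\log(2M/\delta)},\qquad\sup_{\phi\in\G\setminus\G_M}|X(\phi)|^2\le\frac{C\Delta\log(2M)}{\sqrt M}.$$
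The constants are universal.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:gamma}, $\|\Gamma_\phi-\Gamma_{|S\rangle}\|_2^2=4s\le4M$. Cover the subspaces $S$ by \eqref{eq:szarek}, the differences $\Gamma_\phi-\Gamma_{|S\rangle}$ by a volume argument in dimension $4d^2$, and the phase by a grid. This gives
$$\log N(\G_M,\delta)\le C(p+M)d\log(2d/\delta)+Cd^2\log(2M/\delta).$$
Since $M\log d\le Cd\log(2M)$ for $M\le4d$, \eqref{eq:entropy} follows. Dudley's bound and concentration then give the estimate on increments.

We claim that $\|\Pi_p\phi\|^2\le C/\sqrt M$ for $\phi\notin\G_M$. If $s\ge M/5$, the number of pairs is a sum of independent Bernoulli variables with variance at least $s/2$, so its atoms are at most $C/\sqrt s$. Otherwise $|r-p|>4M/5$. The mean of $\Num$ is within $2s$ of $r$ and its variance is at most $4s$, so Chebyshev's inequality gives $\|\Pi_p\phi\|^2\le5/M$.

Thus $\G_{2M}\setminus\G_M$ has radius at most $CM^{-1/4}$ in the canonical metric of $X$. By \eqref{eq:entropy}, Dudley's bound and concentration, $|X|\le CM^{-1/4}\sqrt{\Delta\log(2M)}$ on this set with probability at least $1-e^{-\Delta}$. Since $\G=\G_{2d}$, a union bound over $O(\log d)$ dyadic shells finishes the proof.
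\end{proof}

\begin{lemma}\label{lem:boson}
Let $b,b'\in\bigwedge^2\C^d$ have squared norms at most $M$ and squared operator norms at most $\eta\le1/4$. Then
$$\sum_{k\ge0}\left|\langle\Pi_{2k}\omega(b),\Pi_{2k}\omega(b')\rangle-e^{-(\|b\|^2+\|b'\|^2)/2}\frac{\langle b,b'\rangle^k}{k!}\right|=O_M(\eta).$$
\end{lemma}

\begin{proof}
The Onishi formula \cite{OY,RS} states that
$$\sum_k\tau^k\langle\Pi_{2k}e^b,\Pi_{2k}e^{b'}\rangle=\det(1+\tau b^*b')^{1/2}.$$
The matrix $b^*b'$ has operator norm at most $\eta$ and trace norm at most $2M$. For $|\tau|\le2$, the right side is therefore $\exp(\tau\langle b,b'\rangle+O_M(\eta))$. By Cauchy's estimate, its $k$-th coefficient is $\langle b,b'\rangle^k/k!+O_M(2^{-k}\eta)$. Taking $b=b'$ and $\tau=1$ gives the normalization.
\end{proof}

\begin{lemma}\label{lem:far}
Let $S,S'$ have dimension $r$, and let $\beta\in\bigwedge^{2k}S^\perp$ and $\beta'\in\bigwedge^{2k}(S')^\perp$ have norm at most one. The scalar product of $|S\rangle\wedge\beta$ and $|S'\rangle\wedge\beta'$ has modulus at most $\exp(k-\|P_S-P_{S'}\|_2^2/4)$.
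\end{lemma}

\begin{proof}
Choose orthonormal bases of $S$ and $S'$ with $\langle v_i,v_j'\rangle=\delta_{ij}\cos\theta_i$. The spaces $E_i=\operatorname{span}(v_i,v_i')$ are mutually orthogonal. Let $\Num_i$ and $\Num_i'$ be the occupation numbers of $v_i$ and $v_i'$. The two vectors are fixed by the projectors $\prod_i\Num_i$ and $\prod_i\Num_i'$ respectively. It thus suffices to bound the norm of $\prod_i\Num_i\Num_i'$ on states of $r+2k$ particles.

This operator preserves the number of particles in each $E_i$. Its $i$-th factor has norm $0$, $\cos\theta_i$ or $1$ when that number is $0$, $1$ or $2$. If no $E_i$ is empty, at most $2k$ of them hold two particles. The norm is therefore at most $\exp(-\frac12(\sum_i\sin^2\theta_i-2k))$, and $\|P_S-P_{S'}\|_2^2=2\sum_i\sin^2\theta_i$.
\end{proof}

\section{Computation of the Hessian and its determinant}\label{AppB}

Fix a unit vector $x\in\C^n$, and let $x^\perp$ be its complex orthogonal complement. Expanding the covariance by the binomial theorem shows that, for $\alpha\in\C$ and $y\in x^\perp$,
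\begin{equation}\label{eq:expand}
f_k(\alpha x+y)=\sum_{j=0}^k\sqrt{\tbinom kj}\,\alpha^{k-j}g_j(y),
\end{equation}
where the $g_j$ are independent pure models of degree $j$ on $x^\perp$. Let $H=\Re f_\xi/\sqrt n=\sum_kH_k$, with $H_k$ of degree $k$, and assume $\xi'(1)>0$. Put
$$R=\sum_kkH_k(x),\qquad R_2=\sum_kk^2H_k(x).$$
These variables have variances $O(1/N)$, and
\begin{equation}\label{eq:cov}
\E H(x)^2=\frac{\xi(1)}N,\qquad\E H(x)R=\frac{\xi'(1)}N,\qquad\E R^2=\frac{\xi'(1)+\xi''(1)}N.
\end{equation}
The tangent space of the sphere at $x$ is $\R ix\oplus x^\perp$. We read the following from \eqref{eq:expand}.
\begin{itemize}
\item The gradient has independent coordinates, of variance $\xi'(1)/N$ along $x^\perp$ and $(\xi'(1)+\xi''(1))/N$ along $ix$. The last coordinate depends only on the $\Im f_k(x)$.
\item The diagonal blocks of the Riemannian Hessian are $-R_2$ and $W-R$. Here $W$ is the matrix of the real quadratic form $y\mapsto\Re(y^tZy)$ on $x^\perp$. The complex symmetric matrix $Z$ has independent Gaussian entries up to symmetry, of variance $(1+\delta_{ij})\sigma^2/n$, where $\sigma^2=\xi''(1)$.
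\item The triple $(H(x),R,R_2)$, the gradient and $W$ are independent.
\item For a pure model, the off-diagonal block of the Hessian is linear in $g_1$, so it vanishes at a critical point.
\end{itemize}
The volume of the sphere times the density of the gradient at zero is $(e/\xi'(1))^ne^{o(n)}$. As the gradient is nondegenerate, $H$ is almost surely a Morse function. For a nonnegative measurable weight $\mathsf w(x,H)$ that is invariant under simultaneous unitary rotations, the Kac--Rice formula \cite[Chapter 6]{AW} becomes
\begin{equation}\label{eq:KR}
\E\sum_{x:\,\nabla H(x)=0}\mathsf w(x,H)=\Bigl(\frac e{\xi'(1)}\Bigr)^ne^{o(n)}\,\E\bigl[\mathsf w(x,H)\,|\det\operatorname{Hess}H(x)|\ \big|\ \nabla H(x)=0\bigr].
\end{equation}
No continuity of the weight is needed: $H$ ranges over a finite-dimensional space, so this is an instance of the coarea formula.

\begin{lemma}\label{lem:det}
Let $v>0$ satisfy $\sigma v<1$, and let $r_0=1/v+\sigma^2v$. Uniformly in $r\in\R$,
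$$\E\bigl[\det(r-W)\mathbf 1_{W\le r}\bigr]\le\exp\Bigl(N\bigl(rv-1-\log v-\tfrac12\sigma^2v^2\bigr)+o(N)(1+r^2)\Bigr).$$
With high probability, $\det(r-W)\ge\exp(N(\frac12\sigma^2v^2-\log v)-o(N))$ for all $r\ge r_0$.
\end{lemma}

\begin{proof}
The eigenvalues of $W$ are the singular values of $Z$ and their negatives. The real and imaginary parts of $Z$ are independent GOE matrices, which are strongly asymptotically free \cite{Sch}. Hence the spectral measure of $W$ converges to the semicircle law $\mu_\sigma$ on $[-2\sigma,2\sigma]$, and $\|W\|_{\rm op}\to2\sigma$ in probability. We have $r_0>2\sigma$ and
$$\int\frac{d\mu_\sigma(t)}{r_0-t}=v,\qquad\int\log(r_0-t)\,d\mu_\sigma(t)=\tfrac12\sigma^2v^2-\log v.$$
This gives the second claim.

For the first, let $\beta(t)=1/(r_0-\hat t)$, where $\hat t$ is the point of $[-2\sigma,2\sigma]$ nearest to $t$. For $t<r$,
$$\log(r-t)\le h_r(t):=(r-t)\beta(t)-1-\log\beta(t).$$
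So $\det(r-W)\mathbf 1_{W\le r}\le\exp\Tr h_r(W)$. The function $h_r=r\beta+h_0$ is Lipschitz with constant $C(1+|r|)$. Gaussian concentration therefore gives
$$\log\E\exp\Tr h_r(W)\le\E\Tr h_r(W)+C(1+r^2)\le N\int h_r\,d\mu_\sigma+o(N)(1+r^2).$$
The last integral equals $(r-r_0)v+\frac12\sigma^2v^2-\log v=rv-1-\log v-\frac12\sigma^2v^2$.
\end{proof}

\end{document}
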